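# FAMILIES OF NULL REGIONS THAT ADMIT AN ORACLE THEOREM FOR EVERY DESIGN IN THE FUNCTIONAL LINEAR MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when a point value of the coefficient function in functional linear regression can be estimated as accurately as by an oracle who knows where the function is zero. The curves are i.i.d. with a finite fourth moment and an injective covariance, the errors are normal, and estimators may depend on the law of the curves, which we call the design. The coefficient function is fixed and smooth, and its non-null region belongs to a given Borel family of finite unions of intervals. We show that the oracle's rate can be matched up to an arbitrarily slowly diverging factor, for every design, if and only if the family is countable. The exponent of that rate can be matched, for every design, if and only if the family has no uncountable set of pairwise non-nested regions. Thus one unknown endpoint never lowers the exponent, while two can. When the second condition fails, we construct a Gaussian design under which the B-spline oracle is asymptotically normal at a polynomial rate on an uncountable subfamily. Yet every estimator is slower, at some fixed infinitely differentiable function, than a sequence prescribed in advance. A stationary seasonal design gives a polynomial versus logarithmic gap in integrated error. For any one design, the loss of exponent can be confined to a Lebesgue-null set of regions.

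**Key words and phrases:** B-spline, chain and antichain, functional linear regression, individual lower bound, null region, oracle property.

## 1. Introduction

In the functional linear regression (FLR) model

$$Y_i=\int_0^T X_i(s)\beta(s)\,ds+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

let the curves $X_i$ be independent copies of a centered process $X$, and let the $e_i$ be independent $N(0,1)$ errors, independent of the curves. The sub-regions on which $\beta$ vanishes form its null region. An oracle theorem says that, at each fixed $\beta$, some estimator vanishes on the null region with probability tending to one, and elsewhere does as well as an estimator that is told the null region. Our concern is how general such a theorem can be.

Estimators that are zero on sub-regions were introduced to FLR by James, Wang, and Zhu (2009). Zhou, Wang, and Wang (2013) gave an oracle theorem for the point values of a two-stage B-spline estimator. Lin et al. (2017) proposed a one-stage functional SCAD estimator, and Cao et al. (2023) obtained an oracle theorem with several functional predictors. Hall and Hooker (2016) showed that a non-null interval $[a,b]$ is identifiable when the covariance is injective, and developed methods for the case $[0,b]$. Without null regions, minimax rates for point values are given by Johannes and Schenk (2013).

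Two features of the analysis of Zhou, Wang, and Wang (2013) motivate our question. First, their condition $A_8$ requires the Gram matrix of $k$ spline scores to have all eigenvalues of order $1/k$. This is impossible for a fixed process $X$ with $E\int X^2<\infty$ as $k\to\infty$. Indeed, B-splines $B_j$ with mesh of order $1/k$ satisfy $\sum_j(\int XB_j)^2\le Ck^{-1}\int X^2$, so the trace of that matrix is already $O_p(1/k)$. It is therefore natural to seek a theorem that asks only for an injective covariance. Second, they place the endpoints of the null region on knots, as a matter of convenience. This leaves only countably many possible null regions, and we show that the restriction is essential.

Known objections to oracle theorems concern uniformity. Leeb and Pötscher (2008) showed that sparse estimators behave badly along parameter sequences that move with $n$. Cai and Low (2004, 2005) determined the uniform cost of not knowing which of several convex sets contains the parameter. These results do not exclude an oracle theorem at fixed parameters. Fixed-parameter lower bounds in other problems appear in Devroye (1983), Ritov and Bickel (1990), and Antos, Györfi, and Kohler (2000).

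In this paper, we determine which Borel families of candidate non-null regions admit a fixed-parameter oracle theorem for every design, allowing the estimator to know the design. Call a set of regions an *antichain* if none contains another. For point values there are three cases.

| Family | Example | What can be guaranteed for every design |
|---|---|---|
| Countable | Endpoints on knots | The oracle rate times any $L_n\to\infty$ |
| Uncountable, with no uncountable antichain | All intervals $[0,b]$ | The oracle exponent, but not the guarantee above |
| With an uncountable antichain | All intervals $[a,b]$ | No rate, even where the oracle's is polynomial |

Section 2 gives the setting and a two-stage estimator. Section 3 states the upper and lower bounds. Section 4 gives a stationary example, and Section 5 has concluding remarks. All proofs are in the Appendix.

## 2. Estimation over a Family of Null Regions

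Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,T]$, and put $\|h\|_X^2=\operatorname{var}\langle X,h\rangle$. A *design* is the law of a centered process $X$ with $E\|X\|^4<\infty$ and an injective covariance operator $\Gamma$. Throughout, $\beta\in C^r[0,T]$ for a fixed integer $r\ge3$, and neither $\beta$ nor the design changes with $n$.

The *non-null region* $S(\beta)$ is the closure of $\{\beta\ne0\}$. A *region* is a nonempty finite union of nondegenerate closed subintervals of $[0,T]$. A family $\mathcal S$ of regions is *Borel* if, for each $m$, the endpoint vectors of its $m$-component members form a Borel subset of $\mathbb R^{2m}$. A *chain* is a family totally ordered by inclusion.

Fix a point $t$. A positive sequence $\rho_n(S)$ is an *oracle rate* at $S$ if some estimator of $\beta(t)$, which may depend on $S$, has error $O_p\{\rho_n(S)\}$ at every $\beta$ that vanishes off $S$. The *oracle exponent* is

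$$\gamma(S)=\sup\{\gamma:\ n^{-\gamma}\text{ is an oracle rate at }S\}.$$

An estimator *attains* rates $r_n(S)$ on $\mathcal S$ if its error is $O_p\{r_n(S(\beta))\}$ at every $\beta$ with $S(\beta)\in\mathcal S$. It *attains the oracle exponent* on $\mathcal S$ if, at every such $\beta$, its error is $O_p(n^{-\gamma})$ for all $\gamma<\gamma(S(\beta))$.

We also use a concrete oracle. Let $V_n$ consist of the functions that vanish off $S$ and are quadratic splines with $\lceil n^{1/5}\rceil$ equal knot intervals on each component of $S$. The *spline oracle* $\hat\beta_S$ is the least squares estimator over $V_n$. For a linear functional $\theta$, put

$$\sigma_n=n^{-1/2}\sup\{\theta(v):\ v\in V_n,\ \|v\|_X\le1\}.\tag{2.1}$$

### 2.1. Initial estimate of the non-null region

For a positive integer $R$, let $H_R$ be the set of functions with supremum norm and Lipschitz constant at most $R$. As with the Dantzig selector (Candes and Tao (2007)), we constrain the covariance between curves and residuals:

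$$D_n(h)=\Big\|\frac1n\sum_{i=1}^nX_i(Y_i-\langle X_i,h\rangle)\Big\|,\qquad \mathcal C_n(R)=\{h\in H_R: D_n(h)\le n^{-1/4}\}.$$

Let $\hat R$ be the least $R$ for which $\mathcal C_n(R)$ is nonempty. Let $\hat G_n$ be the set of points at which no member of $\mathcal C_n(\hat R)$ vanishes, with $\hat G_n=\emptyset$ if there is no such $R$.

**Lemma 1.** *For every design and every $\beta$, $P(\hat G_n\subseteq\{\beta\neq0\})\to1$. If $\beta(s)\ne0$, then $P(s\in\hat G_n)\to1$.*

We *accept* a region $S$ when $\hat G_n\subseteq S$. By Lemma 1, the probability of accepting a fixed $S$ tends to one if $\beta$ vanishes off $S$, and to zero otherwise.

### 2.2. Refinement by a list of oracles

Take a list of regions $S_1,S_2,\dots$, with repetitions allowed. For each $j$, take a data-dependent closed interval $I_{nj}$ of nonrandom length $\ell_{nj}$ that covers $\beta(t)$ with probability tending to one whenever $\beta$ vanishes off $S_j$.

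Start from $A_0=\mathbb R$. For $j=1,\dots,n$, put $A_j=A_{j-1}\cap I_{nj}$ if $S_j$ is accepted and this intersection is nonempty, and put $A_j=A_{j-1}$ otherwise. Let $\hat\beta(t)$ be the point of $A_n$ nearest to zero if $t\in\hat G_n$, and let it be zero otherwise.

**Lemma 2.** *If $\beta(t)=0$, then $P\{\hat\beta(t)=0\}\to1$. If $\beta$ vanishes off $S_j$, then $P\{|\hat\beta(t)-\beta(t)|\le\ell_{nj}\}\to1$.*

Intersecting confidence intervals is a device of Lepski (1990) and Goldenshluger and Nemirovski (1997). Giving priority to the early members of a countable list goes back to Gold (1967) and Cover (1973).

## 3. Oracle Property and Its Limits

Suitable lists give the following upper bounds.

**Theorem 1.** *Fix a design and a point $t$. In each case below, the estimator can be chosen to equal zero with probability tending to one when $\beta(t)=0$.*

(i) *If $\mathcal S$ is countable, $\rho_n(S)$ are oracle rates, and $L_n\to\infty$, then some estimator attains $L_n\rho_n(S)$ on $\mathcal S$.*

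(ii) *If $\mathcal S$ is a countable union of chains, then some estimator attains the oracle exponent on $\mathcal S$.*

(iii) *Some estimator attains the oracle exponent on a family that contains, for every $m$, Lebesgue-almost every region with $m$ components.*

Our main results show that the hypotheses of (i) and (ii) cannot be weakened for any Borel family.

**Theorem 2.** *Let $\mathcal S$ be Borel and uncountable. There are a Gaussian design with continuous paths, a point $t$, oracle rates $\rho_n(S)$, and a sequence $L_n\to\infty$ with the following property. For every estimator of $\beta(t)$ there is a $\beta\in C^\infty$, with $S(\beta)\in\mathcal S$, at which the error is not $O_p\{L_n\rho_n(S(\beta))\}$.*

Let $W$ be Brownian motion with a standard normal initial value, so that its covariance is $1+\min(s,s')$.

**Theorem 3.** *Let $\mathcal S$ be Borel and not a countable union of chains. Let $0<\delta<1$, and let $\varepsilon_n>0$ tend to zero. There exist*

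- *a Gaussian design $X$ with continuous paths,*
- *an uncountable subfamily $\mathcal S_0\subseteq\mathcal S$ whose members all contain a nonempty open set $U$, and*
- *a probability distribution $\Pi$ on the $C^\infty$ functions with $S(\beta)\in\mathcal S_0$,*

*such that the following hold for $\theta(\beta)=\beta(t)$, with any $t\in U$, and for $\theta(\beta)=\int_0^T\beta$.*

(i) *If $h\in L^2$ vanishes off some $S\in\mathcal S_0$, then*
$$(1-\delta)\|h\|_W\le\|h\|_X\le(1+\delta)\|h\|_W .$$

(ii) *If $\beta$ vanishes off $S\in\mathcal S_0$, then*
$$\frac{\theta(\hat\beta_S)-\theta(\beta)}{\sigma_n}\xrightarrow{\mathcal D}N(0,1),$$
*where $\sigma_n=O(n^{-1/5})$ for the point value and $\sigma_n=O(n^{-1/2})$ for the integral.*

(iii) *Every estimator $\hat\theta_n$ satisfies*
$$\int P_\beta\{|\hat\theta_n-\theta(\beta)|\le\varepsilon_n\}\,d\Pi(\beta)\to0 .$$
*In particular, $\limsup_nP_\beta\{|\hat\theta_n-\theta(\beta)|>\varepsilon_n\}=1$ for $\Pi$-almost every $\beta$.*

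By (i), each of these oracles faces a covariance that is almost Brownian. The $j$th eigenvalue of $\Gamma$ is also of the Brownian order $j^{-2}$, so the difficulty cannot be seen in the decay of the eigenvalues.

The design makes a small feature near one endpoint almost collinear with a feature near another endpoint and a fixed feature in $U$. No region in $\mathcal S_0$ contains both end features, but the union of two regions can. The role of pairwise unions is familiar from sampling theory (Lu and Do (2008)). Here it is repeated at every branching of a Cantor set of regions, which makes the failure persist at a fixed $\beta$.

**Corollary 1.** *Let $\mathcal S$ be a Borel family.*

(i) *The rates $L_n\rho_n(S)$ are attainable on $\mathcal S$ for every design, every $t$, all oracle rates, and every $L_n\to\infty$, if and only if $\mathcal S$ is countable.*

(ii) *The oracle exponent is attainable on $\mathcal S$ for every design and every $t$ if and only if $\mathcal S$ contains no uncountable antichain.*

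*Both statements remain true if attainment is required only at $C^\infty$ functions that are positive throughout the interior of their non-null region.*

## 4. A Stationary Example

The designs above are built for the given family. A large gap also occurs for a seasonal process plus a smooth trend, when the effect lasts one period and its starting time is unknown. Here we measure integrated absolute error.

**Theorem 4.** *Let $T=2$ and $\mathcal S=\{[\tau,\tau+1]:0\le\tau\le1\}$. Let $X$ be the centered stationary Gaussian process with*

$$\operatorname{cov}\{X(s),X(s')\}=\sum_{j\in\mathbb Z}\frac{\cos\{2\pi j(s-s')\}}{1+j^2}+e^{-(s-s')^2/2}.$$

*Its covariance operator is injective, and the following hold.*

(i) *If $\beta$ vanishes off $S\in\mathcal S$, then $\int|\hat\beta_S-\beta|=O_p(n^{-1/5})$.*

(ii) *There is a probability distribution $\Pi$ on the $C^r$ functions with $S(\beta)\in\mathcal S$ such that every estimator $\hat\beta_n$ satisfies*
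$$\int P_\beta\Big\{\int_0^2|\hat\beta_n-\beta|\le(\log n)^{-2r-5}\Big\}\,d\Pi(\beta)\to0 .$$

## 5. Concluding Remarks

With finitely many scalar predictors, consistent selection yields an oracle theorem. Lemma 1 is an analogue of consistent selection, and it holds for every design. Theorem 3 shows that it does not yield an oracle rate. A theorem covering all intervals $[a,b]$ must therefore restrict the design beyond injectivity and eigenvalue decay, restrict $\beta$ beyond smoothness, or exclude some intervals. For exponents, Theorem 1(iii) shows that excluding a design-dependent null set is enough.

The estimator of Section 2 establishes attainability and is not offered as a practical algorithm. Its list depends on the design in parts (ii) and (iii) of Theorem 1. We have not determined the exact sub-polynomial cost for uncountable families without uncountable antichains, nor the classification when one estimator must serve all designs.

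## Appendix: Notation and Technical Details

### A.1. Notation and testing bounds

Let $P_\beta$ be the law of the sample, and let $C$ denote constants free of $n$. The Kullback–Leibler divergence between $P_\beta$ and $P_{\beta'}$ is $n\|\beta-\beta'\|_X^2/2$. By Pinsker's inequality,

$$|P_\beta(A)-P_{\beta'}(A)|\le n^{1/2}\|\beta-\beta'\|_X.\tag{A.1}$$

Suppose that the design is Gaussian and $n\|\beta-\beta'\|_X^2\le z^2\le n/4$. The likelihood ratio then has second moment $(1-2\|\beta-\beta'\|_X^2)^{-n/2}\le e^{2z^2}$, so

$$P_\beta(A)\le e^{z^2}P_{\beta'}(A)^{1/2}.\tag{A.2}$$

We use $w$ for finite binary words, $|w|$ for their length, and $x$ for infinite binary sequences, ordered lexicographically. Write $x|k$ for the first $k$ digits of $x$, and write $x\succ w$ if $x\ge w1000\cdots$. This relation depends only on the first $|w|+1$ digits of $x$. Both $dx$ and $\operatorname{pr}$ refer to independent fair digits.

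Suppose that $\|\beta_x-\beta_{x'}\|_X\le C/n$ whenever $x|k=x'|k$. For jointly measurable events $A_x$,

$$\int P_{\beta_x}(A_x)\,dx\le Cn^{-1/2}+\sup_{\omega,\ |w|=k}\operatorname{pr}\big(\omega\in A_x\ \big|\ x|k=w\big),\tag{A.3}$$

where $\omega$ ranges over possible samples. To see this, use (A.1) to replace $P_{\beta_x}$ by a single law on each set $\{x|k=w\}$, and apply Fubini's theorem.

A *box* is the set of regions whose endpoints $z_1<\dots<z_{2m}$ satisfy $z_i\in Q_i$, where $Q_1<\dots<Q_{2m}$ are disjoint compact intervals with rational ends. Countably many boxes cover all regions. Within a box, inclusion of regions is the coordinatewise order of the *outward coordinates* $y_i=(-1)^iz_i$. The *core* $U$ of the box is the union of the open intervals between $Q_{2i-1}$ and $Q_{2i}$. Every member of the box contains it.

### A.2. Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** Let $R_0$ be the least $R$ with $\beta\in H_R$. The fourth moment condition gives

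$$\sup_{h\in H_{R_0}}\big|D_n(h)-\|\Gamma(\beta-h)\|\big|=O_p(n^{-1/2}).$$

Hence $\beta\in\mathcal C_n(R_0)$ with probability tending to one. The set $H_{R_0}$ is compact in the supremum norm and $\Gamma$ is injective. So $\|\Gamma(\beta-h)\|$ is bounded away from zero on each closed subset of $H_{R_0}$ that omits $\beta$, and such a subset misses $\mathcal C_n(R_0)$ with probability tending to one. Apply this to $H_{R_0-1}$, if $R_0>1$, and to $\{h\in H_{R_0}:h(s)=0\}$. ∎

**Proof of Lemma 2.** If $\beta(t)=0$, both claims follow from Lemma 1. Otherwise, with probability tending to one, $t\in\hat G_n$, the accepted regions among $S_1,\dots,S_j$ are exactly those off which $\beta$ vanishes, and all their intervals cover $\beta(t)$. On this event $\beta(t)\in A_j\subseteq I_{nj}$ and $\hat\beta(t)\in A_n\subseteq A_j$. ∎

**Proof of Theorem 1.** For (i), list the members $S$ of $\mathcal S$. Center an interval of length $L_n\rho_n(S)$ at each oracle estimator, and apply Lemma 2.

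For rational $\gamma$, let $\mathcal D_\gamma$ be the set of regions at which $n^{-\gamma}$ is an oracle rate. A region contained in a member of $\mathcal D_\gamma$ is itself a member.

For (ii), note that Lebesgue measure is strictly increasing along a chain of regions. Hence every subset of a chain has a countable subfamily such that each member of the subset lies in a member of the subfamily. The same is then true of $\mathcal S\cap\mathcal D_\gamma$. List these subfamilies for all rational $\gamma$, with intervals of length $n^{-\gamma}\log n$. Lemma 2 gives error $O_p(n^{-\gamma}\log n)$ for every rational $\gamma<\gamma(S(\beta))$, which proves (ii).

For (iii), list instead the members of each $\mathcal D_\gamma$ that have rational endpoints. We may ignore regions that touch $0$ or $T$, and work in outward coordinates in the interior of a box. Every interior point of $\mathcal D_\gamma$ is dominated by a listed member of $\mathcal D_\gamma$. It therefore suffices to show that the boundary of $\mathcal D_\gamma$ is null. If $y+c(1,\dots,1)$ is a boundary point and $c>0$, then $y$ is an interior point. So the boundary is a closed set that meets each line parallel to $(1,\dots,1)$ at most once, and Fubini's theorem applies. ∎

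### A.3. The spline oracle

**Lemma 3.** *Let the design be Gaussian, let $\beta$ vanish off $S$, and let $\theta$ be the value at a point of $S$ or the integral. Then $\{\theta(\hat\beta_S)-\theta(\beta)\}/\sigma_n\to N(0,1)$ in distribution.*

*Suppose also that, for an open set $G\subseteq S$,*
$$|\langle\varphi,h\rangle|\le C\|\varphi'\|\,\|h\|_X\quad\text{for all }\varphi\in C_c^\infty(G)\text{ and all }h\text{ vanishing off }S.\tag{A.4}$$
*Then $\sigma_n=O(n^{-1/5})$ for the value at $t\in G$. If $G$ is the interior of $S$, then $\int|\hat\beta_S-\beta|=O_p(n^{-1/5})$.*

**Proof.** Put $k=\lceil n^{1/5}\rceil$. There is a $v_0\in V_n$ with $\|\beta-v_0\|_\infty\le Ck^{-3}$ (Schumaker (1981)). In a $\|\cdot\|_X$-orthonormal basis of $V_n$, the empirical Gram matrix is within $O_p(kn^{-1/2})$ of the identity in Frobenius norm. Hence

$$\theta(\hat\beta_S)-\theta(v_0)=\sum_iq_ie_i+\sum_iq_i\langle X_i,\beta-v_0\rangle,$$

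where the $q_i$ depend only on the curves and $\sum q_i^2=\sigma_n^2\{1+o_p(1)\}$ uniformly in $\theta$. Given the curves, the first sum is normal. The second is $\sigma_nO_p(n^{1/2}k^{-3})=o_p(\sigma_n)$ by the Cauchy–Schwarz inequality. Taking $v$ proportional to $1_S$ in (2.1) shows that $\sigma_n\ge cn^{-1/2}$ for some $c>0$, so $\theta(\beta-v_0)=o(\sigma_n)$. This proves normality.

For large $n$, a knot interval containing $t\in G$ has its interior in $G$. By rescaling from the unit interval, there is a smooth $\varphi$, supported in that interior, with $\|\varphi'\|\le Ck^{3/2}$ and $\langle\varphi,v\rangle=v(t)$ for all quadratics $v$. Then (A.4) gives $\sigma_n\le Ck^{3/2}n^{-1/2}=O(n^{-1/5})$. If $G$ is the interior of $S$, this bound is uniform over $t\in S$. Integrating the conditional mean absolute error gives the last claim. ∎

### A.4. A Cantor set of regions, and designs built on it

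The next lemma is a case of the open graph dichotomy (Feng (1993)). See Harrington, Marker, and Shelah (1988) for general Borel orders. We include the proof because we need the intervals that it produces.

**Lemma 4.** *Let $\mathcal S$ be Borel and uncountable. There are a box with core $U$, members $S_x\in\mathcal S$ of the box with endpoints continuous in $x$, and disjoint nonempty open intervals $J_w^1\subseteq(0,T)\setminus U$, such that*
$$J_w^1\subseteq S_x\ \text{ if }x\succ w,\qquad J_w^1\cap S_x=\emptyset\ \text{ otherwise}.$$
*If $\mathcal S$ is not a countable union of chains, one can also have nonempty open intervals $J_w^0\subseteq(0,T)\setminus U$, disjoint from each other and from all the former, such that*
$$J_w^0\cap S_x=\emptyset\ \text{ if }x\succ w,\qquad J_w^0\subseteq S_x\ \text{ otherwise}.$$

**Proof.** Given a notion of adjacency, call a set *small* if it is a countable union of sets with no adjacent pair.

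In the first case, choose a box and a coordinate $y_u$ that takes uncountably many values on the members of $\mathcal S$ in it. Call two members adjacent if their values of $y_u$ differ.

In the second case, for coordinates $u\ne v$, call $y$ and $y'$ adjacent if $(y_u-y'_u)(y_v-y'_v)<0$. If the members of $\mathcal S$ in each box formed a small set for every pair $(u,v)$, then intersecting the covers would cover $\mathcal S$ by countably many chains. So we can choose a box and a pair for which they do not.

In either case we have a Borel set of coordinate vectors that is not small. Write it as $f(Z)$, with $Z$ a complete separable metric space and $f$ continuous (Kechris (1995, Theorem 13.7)). Let $Z^*$ be what remains of $Z$ after removing all open sets with small image. By separability, the removed set has small image. Hence $Z^*$ is nonempty, and $f(O\cap Z^*)$ contains an adjacent pair for every open $O$ that meets $Z^*$.

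Starting from $O_\emptyset=Z$, we can therefore choose recursively open sets $O_{w0}$ and $O_{w1}$ that meet $Z^*$, have diameters at most $2^{-|w|}$, have closures in $O_w$, and satisfy

$$\sup_{f(O_{w0})}y_u<\inf_{f(O_{w1})}y_u,\qquad\text{and, in the second case,}\qquad\sup_{f(O_{w1})}y_v<\inf_{f(O_{w0})}y_v .$$

Let $S_x$ correspond to the image of the single point of $\bigcap_kO_{x|k}$. Then $y_u$ is strictly increasing in $x$, and in the second case $y_v$ is strictly decreasing.

Let $J_w^1$ consist of the $s$ for which $(-1)^us$ lies strictly between the two sides of the first inequality. Define $J_w^0$ likewise from the second. A point $s\in Q_u$ belongs to a member of the box exactly when $(-1)^us\le y_u$, and similarly for $v$, which gives the inclusions. In each coordinate, the gap at $w$ lies in the convex hull of the range on $O_w$, and it separates the hulls for $O_{w0}$ and $O_{w1}$. Together with $Q_u\cap Q_v=\emptyset$, this gives disjointness. ∎

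**Filling a region.** Choose a smooth $\psi_w\ge0$ that is positive exactly on the interior of $\bigcap\{S_x:x\text{ begins with }w\}$, and whose derivatives of orders $0,\dots,|w|$ are bounded by one. Given $0<c_k\le2^{-k}$, put

$$\psi_x=\sum_{k\ge0}c_k\psi_{x|k}.$$

This function is smooth. By continuity of the endpoints, it is positive exactly on the interior of $S_x$. Given smooth functions $f_x$ vanishing off $S_x$, let $\Pi$ be the law of

$$\beta_{x,\zeta}=f_x+\zeta\psi_x,\tag{A.5}$$

where $\zeta$ is uniform on $[1,2]$ and independent of $x$. For fixed $x$, the zero sets in the interior of $S_x$ are disjoint for distinct $\zeta$, so all but countably many are null. Thus $S(\beta_{x,\zeta})=S_x$ almost surely.

**Modifying Brownian motion.** Integration by parts gives, for $\varphi\in C_c^\infty(0,T)$,

$$\operatorname{cov}(\langle W,-\varphi''\rangle,\langle W,h\rangle)=\langle\varphi,h\rangle,\qquad\|\varphi''\|_W=\|\varphi'\|.\tag{A.6}$$

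Take countably many disjoint open intervals $J_\nu\subseteq(0,T)\setminus U$, shortened if necessary so that $\sum|J_\nu|^{1/2}<\infty$. Choose $\varphi_\nu\in C_c^\infty(J_\nu)$ with $\|\varphi_\nu'\|=1$, and put $g_\nu=-\varphi_\nu''$. Choose a smooth $g_*\ge0$, positive exactly on $U$, with $\|g_*\|_W=1$.

By (A.6), the variables $\xi_*=\langle W,g_*\rangle$ and $\xi_\nu=\langle W,g_\nu\rangle$ are independent standard normal, and

$$\langle W,h\rangle=Z(h)+b_*\xi_*+\sum_\nu b_\nu\xi_\nu,\qquad b_\nu=b_\nu(h)=\langle\varphi_\nu,h\rangle.$$

Here $b_*=\operatorname{cov}(\xi_*,\langle W,h\rangle)$, and $Z(h)$ is independent of all the $\xi$'s. Note that $|b_\nu|\le\|h\|_W$, and that $b_\nu=0$ if $h$ vanishes on $J_\nu$.

Let $\tilde\xi_\nu$ be linear combinations of the $\xi$'s with bounded variances, and put

$$X=W+\sum_\nu(\tilde\xi_\nu-\xi_\nu)\varphi_\nu .$$

Since $\|\varphi_\nu\|_\infty\le|J_\nu|^{1/2}$, the series converges uniformly almost surely. So $X$ is Gaussian with continuous paths, equals $W$ on $U$, and satisfies

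$$\langle X,h\rangle=Z(h)+b_*\xi_*+\sum_\nu b_\nu\tilde\xi_\nu.\tag{A.7}$$

### A.5. Proof of Theorem 2

Use the first part of Lemma 4, and fix $t\in U$. For $j\ge1$, let $i_j(x)$ be the integer whose binary expansion is $x|j^2$. Put $N_j=2^{2j-1}$ and $z_j=(\log N_j)^{1/2}/2$.

The intervals $J_w^1$ with $|w|<j^2$ can be numbered $i=1,\dots,2^{j^2}-1$ so that the $i$th lies in $S_x$ if $i\le i_j(x)$, and misses $S_x$ otherwise. Choose a subinterval $J_{ji}$ of the $i$th, with all the $J_{ji}$ disjoint. We use these as the $J_\nu$.

**The design.** For positive numbers $\eta_j$ and integers $1=n_0<n_1<\cdots$, define

$$\mu_j=n_j^{-1/3},\qquad\eta_{ji}=4^i\eta_j,\qquad h_{ji}=g_{ji}+\eta_{ji}g_*,\qquad f_{ji}=z_jn_j^{-1/6}h_{ji},$$

and put $f_{j0}=0$. Given $n_{j-1}$, first choose $\eta_j$ so that $\sum_i\eta_{ji}\le2^{-j}/n_{j-1}$. Then choose $n_j\ge4z_j^2$ so large that

$$n_j^{-1/5}+\frac{n_j^{-1/2}}{\mu_{j-1}}\le n_j^{-1/6}\eta_j,\qquad\max_i\|f_{ji}\|_{C^j}\le\frac{2^{-j}}{n_{j-1}}.\tag{A.8}$$

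Take $\tilde\xi_{ji}=\mu_j\xi_{ji}-\eta_{ji}\xi_*$. By (A.7),

$$\|h\|_X^2=\operatorname{var}Z(h)+\Big(b_*-\sum\eta_{ji}b_{ji}\Big)^2+\sum\mu_j^2b_{ji}^2 .$$

This vanishes only if $\|h\|_W=0$, so the covariance is injective. Also $\langle X,h_{ji}\rangle=\mu_j\xi_{ji}$, and hence $n_j\|f_{ji}\|_X^2\le z_j^2$.

**The oracle.** We claim that

$$\rho_n(S_x)=n_j^{-1/6}\eta_j4^{i_j(x)},\qquad n_j\le n<n_{j+1},$$

is an oracle rate. For the other members of $\mathcal S$, take the trivial rate $\rho_n=1$.

Let $K_j$ be a fixed smooth, compactly supported density, rescaled to bandwidth $n_j^{-1/5}$ and centered at $t$. For large $j$ it is supported in $U$. Using the first $n_j$ observations, estimate $\beta(t)$ by the sample mean of $Y\langle X,g\rangle$, where

$$g=-K_j''+\langle K_j,g_*\rangle\sum_{l\le j}\ \sum_{1\le i\le i_l(x)}\eta_{li}\,\mu_l^{-2}\,h_{li}.$$

By (A.6) and (A.7),

$$E\,Y\langle X,-K_j''\rangle=\langle K_j,\beta\rangle-\langle K_j,g_*\rangle\sum_{l,i}\eta_{li}b_{li}(\beta),\qquad E\,Y\langle X,h_{li}\rangle=\mu_l^2b_{li}(\beta).$$

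If $\beta$ vanishes off $S_x$, then $b_{li}(\beta)=0$ for $i>i_l(x)$. The bias is therefore $O(n_j^{-1/5}+\sum_{l>j}\sum_i\eta_{li})=O(n_j^{-1/5})$. By joint normality, the standard deviation is at most

$$Cn_j^{-1/2}\|g\|_X\le Cn_j^{-1/2}\big\{n_j^{3/10}+\mu_{j-1}^{-1}+\mu_j^{-1}\eta_j4^{i_j(x)}\big\}.$$

Both are $O\{\rho_n(S_x)\}$ by (A.8), which proves the claim.

**The lower bound.** Put $L_n=z_j^{1/2}$ for $n_j\le n<n_{j+1}$. In (A.5), take $f_x=\sum_jf_{j,i_j(x)}$, which is smooth by (A.8) and vanishes off $S_x$. Take $c_0=1$, and $c_k=2^{-k}/n_j$ for $(j-1)^2<k\le j^2$.

Let $n=n_j$, and condition on $\zeta$ and $x|(j-1)^2$. This fixes

$$\beta^\circ=\sum_{l<j}f_{l,i_l(x)}+\zeta\sum_{k\le(j-1)^2}c_k\psi_{x|k}.$$

The index $i=i_j(x)$ is uniform on $N_j$ consecutive integers, and $\|\beta_{x,\zeta}-\beta^\circ-f_{ji}\|_\infty\le3/n$.

Put $d_i=g_*(t)z_jn^{-1/6}\eta_j4^i$, so that $f_{ji}(t)=d_i$ for $i\ge1$. For any estimator $\hat\theta_n$, the events

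$$B_i=\{|\hat\theta_n-\beta^\circ(t)-f_{ji}(t)|\le d_i/2\},\qquad i\ge0,$$

are disjoint. Fix $M$. We have $d_i=g_*(t)L_n^2\rho_n(S_x)$ and $\rho_n(S_x)\ge1/n$. So for large $j$, an error of at most $ML_n\rho_n(S_x)$ at $\beta_{x,\zeta}$ implies $B_i$. By (A.1), (A.2), and the Cauchy–Schwarz inequality, the average probability of such an error is at most

$$Cn^{-1/2}+\frac{e^{z_j^2}}{N_j}\sum_iP_{\beta^\circ}(B_i)^{1/2}\le Cn^{-1/2}+e^{z_j^2}N_j^{-1/2}=Cn^{-1/2}+N_j^{-1/4}.$$

This bound tends to zero and does not depend on the conditioning. By Fatou's lemma, for $\Pi$-almost every $\beta$ and every integer $M$, the probability of an error at most $ML_n\rho_n(S(\beta))$ has lower limit zero. ∎

### A.6. Proof of Theorem 3

We may assume that $\varepsilon_n\ge1/n$. Use the second part of Lemma 4, put $\mathcal S_0=\{S_x\}$, and take the $J_\nu$ to be all the $J_w^0$ and $J_w^1$. The corresponding $g$, $\xi$, and $b$ carry the same indices.

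**The design.** Fix $\eta_w>0$ with $\sum_w\eta_w\le\delta/2$. For numbers $0<\mu_w\le\eta_w$ to be chosen below, take

$$\tilde\xi_w^0=\xi_w^0,\qquad\tilde\xi_w^1=\xi_w^0-\eta_w\xi_*+\mu_w\xi_w^1.$$

By (A.7),

$$\|h\|_X^2=\operatorname{var}Z(h)+\Big(b_*-\sum_w\eta_wb_w^1\Big)^2+\sum_w(b_w^0+b_w^1)^2+\sum_w(\mu_wb_w^1)^2.\tag{A.9}$$

If this is zero, then successively all $b_w^1$, all $b_w^0$, and $b_*$ vanish, and so $\|h\|_W=0$. Thus the covariance is injective.

**Parts (i) and (ii).** Each $S_x$ misses one of $J_w^0$ and $J_w^1$. So if $h$ vanishes off $S_x$, then $(b_w^0+b_w^1)^2=(b_w^0)^2+(b_w^1)^2$ for every $w$. In that case, setting all $\eta_w$ and $\mu_w$ to zero in (A.9) would give $\|h\|_W^2$. The triangle inequality now yields

$$\big|\|h\|_X-\|h\|_W\big|\le\sum_w(\eta_w+\mu_w)|b_w^1|\le\delta\|h\|_W,$$

which is (i). By (i) and (A.6), condition (A.4) holds with $G=U$. Also $|\int h|\le\|h\|_W$, so $\sigma_n\le n^{-1/2}/(1-\delta)$ for the integral. Lemma 3 gives (ii).

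Formula (A.9) also gives $\|h\|_X\le3\|h\|_W$ for all $h$. Together with (i) on a subinterval of $U$, the min–max principle gives the eigenvalue order stated after the theorem.

**The coefficient functions.** Put $h_w=g_w^1+\eta_wg_*-g_w^0$. By (A.9),

$$\|h_w\|_X=\mu_w.\tag{A.10}$$

Choose $a_w>0$ with $\sum a_w\le1$, so small that $\sum_wa_w(\|g_w^0\|_{C^q}+\|h_w\|_{C^q})<\infty$ for every $q$. Define

$$f_x=\sum_wa_w\big(g_w^0+1\{x\succ w\}\,h_w\big).$$

The term for $w$ is $a_w(g_w^1+\eta_wg_*)$ if $x\succ w$, and is $a_wg_w^0$ otherwise. Hence $f_x$ is smooth and vanishes off $S_x$.

Each functional $\theta$ in the theorem vanishes on all $g_w^0$ and $g_w^1$, and has $\theta(g_*)>0$. Therefore

$$\theta(f_x)=\theta(g_*)F(x),\qquad F(x)=\sum_wa_w\eta_w1\{x\succ w\}.$$

The function $F$ is strictly increasing, so $F(x)$ has no atoms. Let $Q(\varepsilon)$ be the supremum, over intervals of length $\varepsilon$, of the probability that $F(x)$ falls in the interval. Then $Q(\varepsilon)\to0$ as $\varepsilon\to0$. None of $f_x$, $F$, and $Q$ depends on the $\mu_w$.

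Choose nonnegative integers $k_n\to\infty$ so slowly that $2^{k_n}Q(\varepsilon_n^{1/2})\to0$. Let $M_k=\max(\{1\}\cup\{n:k_n\le k\})$, which is finite. Complete the design and the distribution (A.5) by setting

$$\mu_w=\min(\eta_w,1/M_{|w|}),\qquad c_k=2^{-k}/M_k.$$

**Part (iii).** Suppose that $x|k_n=x'|k_n$. Then $f_x-f_{x'}$ involves only words with $|w|\ge k_n$, and $M_k\ge n$ for $k\ge k_n$. By (A.10) and the choice of $c_k$,

$$\|f_x-f_{x'}\|_X\le1/n,\qquad\|\psi_x-\psi_{x'}\|_\infty\le1/n.$$

So (A.3) applies for each $\zeta$, with $k=k_n$ and $A_x=\{|\hat\theta_n-\theta(\beta_{x,\zeta})|\le\varepsilon_n\}$.

Fix the sample, $\zeta$, and $x|k_n$. Then $\theta(\psi_x)$ varies by at most $C/n$. Thus $A_x$ confines $F(x)$ to an interval of length $C\varepsilon_n$, which is at most $\varepsilon_n^{1/2}$ for large $n$. It follows that

$$\int P_\beta\{|\hat\theta_n-\theta(\beta)|\le\varepsilon_n\}\,d\Pi(\beta)\le Cn^{-1/2}+2^{k_n}Q(\varepsilon_n^{1/2})\to0.$$

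The almost sure statement follows from Fatou's lemma. ∎

### A.7. Proof of Corollary 1

Part (i) combines Theorems 1(i) and 2.

Every antichain in a countable union of chains is countable. Conversely, the $S_x$ in the second part of Lemma 4 form an uncountable antichain. Indeed, if $x<x'$ have longest common prefix $w$, then $J_w^0\subseteq S_x\setminus S_{x'}$ and $J_w^1\subseteq S_{x'}\setminus S_x$. Part (ii) now follows from Theorem 1(ii) and from Theorem 3 with $\varepsilon_n=1/\log(n+1)$.

For the last assertion, replace $W$ in Section A.4 by the process $B$ that equals $W$ off $\bigcup J_\nu$ and equals a separate independent copy of $W$ on each $J_\nu$. Its covariance operator $\Gamma_B$ is injective. Choose *nonnegative* $g_\nu\in C_c^\infty(J_\nu)$ with $\|g_\nu\|_B=1$, and put $\varphi_\nu=\Gamma_Bg_\nu$.

The $\varphi_\nu$ are uniformly bounded and vanish off $J_\nu$, so the series for $X$ converges in mean square in $L^2[0,T]$. The $\xi$'s are again independent standard normal, (A.7) holds, and (A.6) holds for $\varphi\in C_c^\infty(U)$. These are the only properties used for point values in Sections A.5 and A.6, with $\|\cdot\|_B$ replacing $\|\cdot\|_W$. Continuity of the paths and the comparison with Brownian motion are lost. Every term of $f_x$ is now nonnegative, so $\beta_{x,\zeta}>0$ throughout the interior of $S_x$. ∎

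### A.8. Proof of Theorem 4

Write $X=X^{\rm per}+X^{\rm sm}$, with independent summands having the two displayed covariances. Then

$$\operatorname{var}\langle X^{\rm sm},h\rangle=E\Big|\int h(s)e^{\mathrm i\Omega s}ds\Big|^2,\qquad\Omega\sim N(0,1),$$

which is positive for $h\ne0$. So the covariance is injective.

Let $h$ vanish off $S\in\mathcal S$, and let $h_j$ be its Fourier coefficients on $S$. Then $\|h\|_X^2\ge\sum_j|h_j|^2/(1+j^2)$. Parseval's identity and the Cauchy–Schwarz inequality give (A.4) with $G$ the interior of $S$. Lemma 3 proves (i).

For (ii), put $\tau(x)=\sum_{k\ge1}2x_k3^{-k}$. Let $J_w$ be the gap of the middle-thirds Cantor set at the word $w$. It has length $3^{-|w|-1}$, and it lies to the left of $\tau(x)$ exactly when $x\succ w$.

Let $\chi$ be a smooth density that is positive exactly on $(0,1)$. For $|w|=k$, put $p=3^k$, $\Delta_k=3^{-k-1}/(p+1)$, and

$$f_w(s)=\Delta_k^{r+1}2^{-p}\sum_{i=0}^p(-1)^i\binom pi\chi\Big(\frac{s-\inf J_w}{\Delta_k}-i\Big).$$

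The support of $f_w$ is the closure of $J_w$. Moreover $\|f_w\|_{C^r}\le C\Delta_k$ and $\int|f_w|=\Delta_k^{r+2}$. The modulus of its Fourier transform at $\Omega$ is at most $\Delta_k^{r+2}|\Delta_k\Omega/2|^p$. Since $E\Omega^{2p}\le p^p$,

$$\{\operatorname{var}\langle X^{\rm sm},f_w\rangle\}^{1/2}\le\Delta_k^{r+2}3^{-p}.\tag{A.11}$$

Define

$$\beta_x=\sum_{w:\,x\not\succ w}f_w+\sum_{w:\,x\succ w}f_w(\cdot-1).$$

The series converges in $C^r$ because $\sum_w\Delta_{|w|}\le1$. The gaps are dense in $[0,1]$, so $S(\beta_x)=[\tau(x),\tau(x)+1]$. Let $\Pi$ be the law of $\beta_x$.

Take $k_n=\lceil\log_3\log n\rceil$. If $x|k_n=x'|k_n$, then $\beta_x-\beta_{x'}$ is a sum of terms $\pm\{f_w(\cdot-1)-f_w\}$ with $|w|\ge k_n$. Each integrates to zero against $X^{\rm per}$. By (A.11) and stationarity,

$$\|\beta_x-\beta_{x'}\|_X\le2\cdot3^{-3^{k_n}}\le2/n.$$

On the other hand, if the longest common prefix of $x$ and $x'$ has length $l$, then $\int|\beta_x-\beta_{x'}|\ge2\Delta_l^{r+2}$.

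Fix an integer $q$. The quantity $\Delta_{k_n+q}^{r+2}$ is of exact order $(\log n)^{-2r-4}$. Hence, for large $n$ and any sample, all $x$ with $\int|\hat\beta_n-\beta_x|\le(\log n)^{-2r-5}$ share their first $k_n+q$ digits. By (A.3), the integral in (ii) is at most $Cn^{-1/2}+2^{-q}$. Let $n\to\infty$ and then $q\to\infty$. ∎
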